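# Exploiting Unknown Sub-Goals in Sparse Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Hierarchical Reinforcement Learning (HRL) usually require that the sub-goals are given and that every sub-task has few states. We remove both requirements for sparse reward tasks with a finite policy class $\Pi$. The learner is told which states share their dynamics, if any, but it receives no sub-goals. We measure a decomposition by the size $C$ of a dictionary of segments from which the trajectories of $\Pi$ can be assembled. With probability $1-\delta$, a single algorithm has regret $O(\sqrt{C\Lambda K}+C\Lambda H\ln^2(eH))$ over $K$ episodes of length at most $H$, where $C$ is the size of the best dictionary and $\Lambda=\ln(|\Pi|\log_2^2(4K)/\delta)$. Neither the number of high-level states nor the number of low-level states appears. For large policy classes, the leading term is minimax optimal even among learners that are given the dictionary. We also prove a converse for layered rooms in which any step may fail. A family of such rooms admits polynomial regret, for all mazes, dynamics and finite policy classes, if and only if polynomially many sub-goals cut each room into sub-tasks of logarithmic length. The results are statistical, and the algorithm is not computationally efficient.

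## 1 INTRODUCTION

Drappo et al. (2025) show that hierarchy can reduce regret in sparse reward tasks. Their learner receives the rooms of a maze, the sub-goals of each room, and a map that connects them. Its regret depends on the size of the distinct rooms instead of the size of the maze. In their bound the gain comes from repetition, and each room is learned state by state.

The usual motivation for HRL goes further. Rooms may have too many states to enumerate, and the useful sub-goals are rarely marked. One hopes that a learner can find sub-goals by itself, and that they make an otherwise intractable task easy. This raises two questions. What does it cost not to know the sub-goals? And are they needed at all?

We answer both in the setting of policy search, where the learner competes with a finite class of policies. We describe a decomposition by a *dictionary* of trajectory segments. Each segment is weighted by its length and by the probability of its random outcomes. A dictionary therefore pays for the choices made within a sub-task, however many observations the sub-task can produce.

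Our main result, Theorem 4.1, bounds the regret of one algorithm in terms of the best dictionary for the true environment. The dictionary may be approximate, and its segments may be shared by exponentially many rooms. Theorem 4.3 shows that, for large policy classes, revealing the dictionary would improve the worst-case leading term by at most a constant factor.

Theorem 4.4 addresses the second question. Every layered room graph in which steps may fail either has a small set of closely spaced sub-goals, or carries dynamics on which every learner has almost linear regret for a long time. When prior knowledge about a room consists of its graph, hierarchical structure is thus exactly what makes policy search tractable for all policy classes (Corollary 4.5).

## 2 RELATED WORK

**Given hierarchies.** Fruit and Lazaric (2017) analyse learning with given options. Wen et al. (2020) and Drappo et al. (2024, 2025) learn both levels of a given decomposition, and Jonsson et al. (2026) give sample complexity bounds for the same task. These guarantees grow with the number of states of a sub-task.

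**Discovered hierarchies.** Searching for bottlenecks (McGovern and Barto, 2001) and selecting skills by description length (Thrun and Schwartz, 1995) are classical heuristics. Brunskill and Li (2014) and Chua et al. (2021) prove guarantees for structure extracted from a collection of tabular tasks. We consider a single task with an arbitrarily large state space, and the cost of discovery is part of the regret.

**Policy search.** With $A$ actions, importance sampling over whole trajectories costs a factor $A^H$ (Kearns et al., 1999). Low Bellman rank avoids this cost, given a suitable class of value functions (Jiang et al., 2017). Jia et al. (2023) ask which policy classes are learnable in every MDP. A recent preprint (arXiv:2612.24588) continues that programme with a minimax characterisation. We make no claim on that question. Our upper bound adapts to the environment, and our converse fixes the graph and quantifies over policy classes.

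The closest algorithm we know is POPLER (Jia et al., 2023), which uses importance sampling between frequently reached states. It requires a given "sunflower" structure in a class of deterministic policies. We assume no such structure, allow randomised policies and shared dynamics, and obtain a $\sqrt K$ regret bound.

**Techniques.** Assembling artificial trajectories appears in Fonteneau et al. (2010), and shortening importance weights with options in Guo et al. (2017). Our weights use the balance heuristic (Veach and Guibas, 1995; Peshkin and Shelton, 2002). The analysis uses a size-biasing argument in the style of Lyons et al. (1995). The outer loops use iterative reweighting (Clarkson, 1995) and elimination (Even-Dar et al., 2006). The hiding rule in Theorem 4.4 is adapted from the latent MDP lower bound of Kwon et al. (2021). Theorem 4.3 is akin to lower bounds for bandits with expert advice (Ito, 2024). None of our proofs relies on a result from these papers.

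## 3 PROBLEM SETTING

We define the environment (Sec. 3.1), its decompositions (Sec. 3.2) and the learning objective (Sec. 3.3). All sets are finite, and $[n]=\{1,\dots,n\}$. Appendix A collects the notation.

### 3.1 Goal-based MDPs with Shared Dynamics

The state space $\mathcal S$ has $H$ layers, and the first contains only $s_1$. There are two additional terminal states, the goal $g$ and the failure state $\bot$. The action set $\mathcal A$ has $A\ge2$ elements.

A known map $\phi:\mathcal S\to\mathcal X$ assigns a *local state* to each state. Playing $a$ in $s$ produces an observed outcome $o\sim P(\cdot\mid\phi(s),a)$, where $P$ is unknown. The next state is $\psi(s,a,o)$. The structure map $\psi$ is known, and it always leads to the next layer or to a terminal state.

In a maze, $\phi(s)$ is the room type together with the position in the room. Every finite-horizon goal-reaching MDP also has this form, with $\phi$ the identity and the next state as the outcome. In that case $\phi$ and $\psi$ carry no information.

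A policy $\pi$ maps states to distributions over actions. Its value $V^\pi$ is the probability of reaching $g$. Our bounds do not depend on $|\mathcal S|$, so states may record the history, with $\phi$ discarding it. History-dependent policies are therefore included.

### 3.2 Hierarchical Decompositions

#### 3.2.1 Dictionaries

Each step produces a *letter* $(x,a,o)$, consisting of the local state, the action and the outcome. A *word* $\sigma=(x_t,a_t,o_t)_{t\le|\sigma|}$ is a sequence of between $1$ and $H$ letters. Put
$$P(\sigma)=\prod_t P(o_t\mid x_t,a_t).$$
Given a state $s$, let $z_1=s$ and $z_{t+1}=\psi(z_t,a_t,o_t)$. If $z_t$ is non-terminal and $\phi(z_t)=x_t$ for all $t\le|\sigma|$, put
$$\pi(\sigma\mid s)=\prod_t\pi(a_t\mid z_t).$$
Otherwise put $\pi(\sigma\mid s)=0$. The learner can compute this number. Starting from $s$, the policy $\pi$ produces $\sigma$ with probability
$$\pi(\sigma\mid s)\,P(\sigma)\le P(\sigma).\tag{1}$$

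A *trajectory* $\tau$ is a word that leads from $s_1$ to a terminal state. Its probability is $\mathbb P^\pi(\tau)=\pi(\tau\mid s_1)P(\tau)$. A *parse* of $\tau$ cuts it into consecutive words $\sigma_j$ with starting times $h_j$.

**Definition 1.** *A dictionary $\mathcal D$ is a set of pairs $(h,\sigma)$ of a time and a word. It covers $\tau$ if some parse of $\tau$ has all its pairs $(h_j,\sigma_j)$ in $\mathcal D$. Its size, and its error on a policy class $\Pi$, are*
$$\|\mathcal D\|=\sum_{(h,\sigma)\in\mathcal D}|\sigma|\,P(\sigma),\qquad \eta(\mathcal D)=\max_{\pi\in\Pi}\mathbb P^\pi(\mathcal D\text{ does not cover }\tau).$$

The words are executions of sub-tasks, and the cuts between them are the sub-goals.

#### 3.2.2 Rooms and mazes

A *room graph* $G$ is a directed graph with $H_l$ layers of vertices and a set of exits. Its first layer is a single entry. Every edge leads to the next layer or to an exit, and every vertex lies on a path from the entry to an exit. Dynamics are *compatible* with $G$ if each action at each vertex either follows an outgoing edge or fails, with arbitrary probabilities. Failure ends the episode.

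A *maze* consists of any number of copies of room graphs $G_1,\dots,G_L$. Copies of the same graph share their dynamics. A known map sends each exit of each copy to an entry or to a terminal state. An episode that has not ended after $H$ steps fails, and $H$ is at least the depth of every room. This is an instance of Sec. 3.1 whose local states are the vertices of the $G_i$.

A *sub-goal set* of $G$ is a set $B$ of vertices that contains the entry. Let $\ell(B)$ be the largest number of vertices on a path that starts in $B$ and does not meet $B$ again. This is the duration of the longest sub-task.

**Definition 2.** *The hierarchical size of $G$ is*
$$\kappa(G)=\min_B\ \ell(B)\,|B|\,A^{\ell(B)}.$$

#### 3.2.3 A simple example

Consider a room made of $r$ halls separated by doorways. On leaving a doorway, the agent sees a random image from an enormous set. It then takes one action, which leads to the next doorway or to failure. In the last hall, this action leads to one of two exits or to failure. Arrange copies of the room in a deep binary tree.

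The maze has exponentially many rooms, and images essentially never recur. Yet the doorways form a sub-goal set with $\ell(B)=2$, so $\kappa(G)\le2rA^2$. Our learner is not told which local states are doorways.

### 3.3 Learning without the Decomposition

The learner knows $\phi$, $\psi$, $H$ and a finite policy class $\Pi$. It plays $\pi_k$ in episode $k$ and incurs the regret
$$R(K)=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}V^\pi-V^{\pi_k}\Big).$$
The class need not contain an optimal policy, and no sub-goal needs to be reachable with high probability. In the lower bounds, the learner may use policies outside $\Pi$.

## 4 MAIN RESULT

Our algorithm, SPLICE, evaluates a policy by joining segments of episodes that were generated by other policies. We first describe this step, then the algorithm, and then the guarantees.

The subroutine $\mathrm{Test}(q,n,\varepsilon)$ takes a distribution $q$ on $\Pi$, a batch size $n$ and an accuracy $\varepsilon\in(0,1]$. It sets
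$$\theta=2^{11}/\varepsilon+H\ln(eH).$$
It collects two independent batches of $n$ episodes. Episode $i$ of a batch uses its own independent draw $\pi_i\sim q$. Its state at time $h$ is $s_{i,h}$, which stays terminal once the episode has ended.

**Choosing the cuts.** From the first batch, called the pilot, compute
$$c^0_h(\sigma)=\sum_{i=1}^n\pi_i(\sigma\mid s_{i,h}),\qquad d_h(\sigma)=\theta|\sigma|+\tfrac12c_h^0(\sigma),\qquad b_h(\sigma)=\frac{\theta|\sigma|}{d_h(\sigma)}.\tag{2}$$
The number $c^0_h(\sigma)$ counts the episodes that would have produced $\sigma$ had its outcomes occurred. It can be large for a word that has never been observed. For each trajectory $\tau$, choose a parse that maximises $\prod_j(1-b_{h_j}(\sigma_j))$, and call the maximum $\omega(\tau)$.

**Joining the segments.** From the second batch, compute $c_h(\sigma)$ in the same way as $c^0_h(\sigma)$. Let $N_h(\sigma)$ be the number of its episodes that produce $\sigma$ from time $h$, and let $D_h(\sigma)=\max\{c_h(\sigma),d_h(\sigma)\}$. Using the chosen parses, set
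$$\hat P(\tau)=\omega(\tau)\prod_j\frac{N_{h_j}(\sigma_j)}{D_{h_j}(\sigma_j)},\qquad \hat Z(\pi)=\sum_\tau\pi(\tau\mid s_1)\hat P(\tau).\tag{3}$$
The estimate $\hat V(\pi)$ is the last sum restricted to trajectories that end in $g$.

**Checking the result.** The test *accepts* $\pi$ if $\hat Z(\pi)\ge1-\varepsilon/4$, and *rejects* it otherwise.

Acceptance means that the assembled trajectories account for almost all of the probability mass of $\pi$. A wrong estimate is rarely accepted, whether or not the environment is hierarchical. If a small dictionary exists, most policies drawn from $q$ are accepted at a small batch size. SPLICE moves $q$ towards the rejected policies until every policy has been accepted often enough.

> **Algorithm 1: SPLICE**
>
> **Input:** $\Pi,\phi,\psi,H,K,\delta$. Stop as soon as $K$ episodes have been played.
>
> Set $\Lambda=\ln(|\Pi|\log_2^2(4K)/\delta)$, $T=\lceil9\Lambda\rceil$ and $\Pi_1=\Pi$. For phases $m=1,2,\dots$:
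>
> 1. Set $\varepsilon_m=2^{-m}$ and $n=4^m$.
> 2. Discard all stored estimates, and set $w(\pi)=1$ for $\pi\in\Pi_m$.
> 3. Repeat $T$ times: run $\mathrm{Test}(q,n,\varepsilon_m)$ with $q\propto w$ on $\Pi_m$. Store $\hat V(\pi)$ for each accepted $\pi\in\Pi_m$, and double $w(\pi)$ for each rejected one.
> 4. If some $\pi\in\Pi_m$ has fewer than $T/2$ stored estimates, double $n$ and return to step 2.
> 5. Let $\bar V(\pi)$ be a median of the stored estimates of $\pi$. Set $\Pi_{m+1}=\{\pi\in\Pi_m:\bar V(\pi)\ge\max_{\Pi_m}\bar V-2\varepsilon_m\}$.

**Theorem 4.1.** *There is a universal constant $c$ such that, for every MDP of Sec. 3.1, every finite class $\Pi$, every $K\ge1$ and every $\delta\in(0,1)$, the regret of SPLICE satisfies, with probability at least $1-\delta$,*
$$R(K)\le c\,\min_{\mathcal D}\Big\{\sqrt{\|\mathcal D\|\,\Lambda K}+\eta(\mathcal D)\,K+\|\mathcal D\|\,\Lambda H\ln^2(eH)\Big\}.$$

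The main difficulty is that (3) sums over exponentially many trajectories built from the same $n$ episodes. Their parses need not align, and a cut may depend on what happens after it. The proof bounds the variance of a completed version of this sum by the mass lost to the weights $\omega$, with no horizon factor. Details are in Appendices B–D.

**Corollary 4.2.** *Consider any maze built from $G_1,\dots,G_L$, with compatible dynamics, and let $\kappa=\sum_i\kappa(G_i)$. For every finite $\Pi$, with probability at least $1-\delta$, SPLICE satisfies*
$$R(K)\le c\Big(\sqrt{H\kappa\Lambda K}+H^2\kappa\Lambda\ln^2(eH)\Big).$$

The next theorem concerns a learner that is handed the decomposition.

**Theorem 4.3.** *Let $n,J\ge16$ be powers of two, and let $K\ge n\ln J$. There are a class $\Pi$ of $nJ$ policies, a dictionary $\mathcal D$, and a family of MDPs with $A=2$ and $H=\log_2n+2$, such that $\|\mathcal D\|\le6n$ and $\eta(\mathcal D)=0$ throughout the family. Every learner, even one that knows $\mathcal D$, has*
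$$\mathbb E R(K)\ge\tfrac1{26}\sqrt{nK\ln J}$$
*on some member of the family.*

For $J\ge K$ and $\delta=1/K$ we have $\Lambda=O(\ln J)$. In this regime, Theorem 4.3 matches the leading term of Theorem 4.1 up to a universal constant.

Theorem 4.3 concerns one hard family. The following converse holds for every room graph.

**Theorem 4.4.** *Let $G$ be a room graph with $H_l$ layers, and let $K\ge1$. Let $\ell$ be the least positive integer with $A^\ell\ge4(\ell+1)K$, so that $\ell=O(\ln(2K))$. At least one of the following holds.*

*(a) $\kappa(G)\le16AH_l\,\ell^4K^3$.*

*(b) We have $\ell\le H_l$, and there is a class of $A^\ell$ policies on the one-room maze whose exits all lead to $g$, such that every learner has $\mathbb ER(K)\ge K/(2\ell+2)$ for some compatible dynamics. This holds even if the learner knows $G$.*

Call a family of room graphs, with their action sets, *tractable* if there are constants $p,\gamma>0$ with the following property. For every maze built from $L$ members with a common action set, every finite $\Pi$ and every $K$, some learner has
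$$\mathbb ER(K)\le\big(LAH\ln(e|\Pi|)\big)^pK^{1-\gamma}$$
for all compatible dynamics. This learner may be designed for the particular maze.

**Corollary 4.5.** *A family of room graphs is tractable if and only if $\kappa(G)$ is bounded on the family by a polynomial in $A$ and $H_l$. In that case, SPLICE has regret of order $\sqrt K$, up to logarithmic factors and a polynomial in $L$, $A$, $H$ and $\ln(e|\Pi|)$.*

The condition says that each room has a sub-goal set of polynomial size with $\ell(B)=O(1+\log_AH_l)$. The last three results are proved in Appendix E.

## 5 DISCUSSION

**Two extreme dictionaries.** The dictionary of all single letters has size at most $HA|\mathcal X|$ and corresponds to tabular learning with shared dynamics. The dictionary of whole trajectories has size at most $HA^H$ and corresponds to ordinary importance sampling. In the example of Sec. 3.2.3 both sizes are enormous, while Corollary 4.2 gives the leading term $A\sqrt{rH\Lambda K}$.

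**Comparison with a known tabular decomposition.** The bound of Drappo et al. (2025) has leading term $\sqrt{HAA_hS_lK}$, where $A_h$ counts the sub-goals and $S_l$ is the largest room size. It also has a term that can grow linearly in $K$ when optimal low-level policies may fail. For such rooms, the single-letter dictionary gives the leading term $\sqrt{HALS_l\Lambda K}$ and no linear term. Because of the factor $\Lambda$, tabular methods can remain preferable for small rooms and unrestricted policies. Our gain is for large rooms, where $AS_l$ is replaced by $\kappa(G)$.

**Repetition is not the only source of gain.** Corollary 4.2 applies to a single room that is used once. Closely spaced bottlenecks then replace $A^{H_l}$ by $\kappa(G)$, which can be exponentially smaller.

**What must be known.** Theorem 4.1 would be false if $\phi$ were hidden too. Take a deterministic binary tree with $2^{H-1}$ leaves, one of which leads to the goal. It has three local states: inner, failing and successful. It therefore has an exact dictionary of size $O(H)$. Without $\phi$, a learner finds a uniformly placed successful leaf within $K$ episodes with probability at most $K/2^{H-1}$. Its expected regret is at least $K/2$ for $K\le2^{H-2}$.

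**Limitations.** SPLICE enumerates policies and trajectories. The converse is a worst-case statement over the dynamics on a graph, and it uses the possibility of failure at every step. It does not apply when more is known about the transitions. It is also tight only up to a polynomial: it places the number of episodes needed between roughly $\kappa(G)^{1/3}$ and $\kappa(G)$.

## 6 CONCLUSION

For sparse reward policy search with a known sharing map, sub-goals need not be supplied. One algorithm attains the minimax leading term associated with the best decomposition, however many states the rooms contain. For layered rooms in which any step may fail, a good decomposition is also necessary if every finite policy class is to be learned with polynomial regret. It remains open whether the same regret can be obtained with an optimisation oracle in place of enumeration, and what the exact sample complexity of a given room graph is.

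## A NOTATION

| Symbol | Meaning |
|---|---|
| $P(\sigma)$, $\pi(\sigma\mid s)$ | Products of outcome and action probabilities along a word |
| $\lVert\mathcal D\rVert$, $\eta(\mathcal D)$ | Size and error of a dictionary |
| $c_h^0$, $d_h$, $b_h$, $\omega$ | Quantities computed from the pilot |
| $c_h$, $N_h$, $D_h$ | Counts and denominators for the second batch |
| $\hat V$, $\hat Z$ | Estimated value and total mass |
| $\tilde V$, $\tilde Z$, $u$ | Completed estimates and lost mass (Appendix B) |
| $\Gamma$ | $H\ln(eH)$, so that $\theta=2^{11}/\varepsilon+\Gamma$ |
| $\tau_I$ | Letters of $\tau$ at the times in an interval $I$ |

## B USEFUL DEFINITIONS

In Appendices B and C we fix one call of the test and a policy $\pi$. Words with $P(\sigma)=0$ are almost surely never observed, so we only consider trajectories with $P(\tau)>0$. Along the chosen parse of $\tau$, write $c_j=c_{h_j}(\sigma_j)$, and similarly $N_j$, $D_j$, $d_j$ and $b_j$.

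**Definition 3.** *The lost mass is $u=\sum_\tau\mathbb P^\pi(\tau)(1-\omega(\tau))$. The completed estimates $\tilde Z$ and $\tilde V$ are defined like $\hat Z$ and $\hat V$, with $\hat P(\tau)$ replaced by*
$$\tilde P(\tau)=\omega(\tau)\prod_j\Big(\frac{N_j}{D_j}+\Big(1-\frac{c_j}{D_j}\Big)P(\sigma_j)\Big).$$

The lost mass is a function of the pilot. Since $\tilde P\ge\hat P$,
$$0\le\tilde V-\hat V\le\tilde Z-\hat Z.\tag{4}$$

Condition on the pilot. Draw the policies of the second batch, and reveal its $n$ episodes in parallel, one time step at a time.

**Definition 4.** *The pointer of $\tau$ moves as follows. Just before step $h_j$, it jumps to episode $i$ with probability $\pi_i(\sigma_j\mid s_{i,h_j})/D_j$. With the remaining probability $1-c_j/D_j$, it jumps to a dummy position. It stays in place until the next jump.*

*If the pointer is at the dummy at time $t$, let $\xi_t=1$. Otherwise, let $\xi_t$ be the indicator that its episode produces the $t$-th letter of $\tau$, divided by the conditional probability of that event. Put $W_\tau=\prod_{t\le|\tau|}\xi_t$, stopping the product once it is zero.*

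While the product is non-zero, the next denominator is positive. Indeed, the pointer only jumps to episodes that can produce all of $\sigma_j$. The partial products therefore form a martingale, and $\mathbb EW_\tau=1$.

If the pointer is at episode $i$ during word $j$, the factors of that word multiply to
$$\frac{\mathbb 1\{\text{episode }i\text{ produces }\sigma_j\text{ from time }h_j\}}{\pi_i(\sigma_j\mid s_{i,h_j})P(\sigma_j)}.$$
Given both batches, the jumps are independent. Averaging over them gives
$$\tilde P(\tau)=\omega(\tau)P(\tau)\,\mathbb E[W_\tau\mid\text{batches}],\tag{5}$$
$$\tilde P(\tau)-\hat P(\tau)=\omega(\tau)P(\tau)\,\mathbb E[W_\tau\mathbb 1\{\text{the dummy is used}\}\mid\text{batches}].\tag{6}$$

## C ACCURACY OF THE TEST

**Lemma C.1.** *Conditionally on the pilot, $\mathbb E\tilde Z=1-u$ and $V^\pi-u\le\mathbb E\tilde V\le V^\pi$. Both $\tilde Z$ and $\tilde V$ have conditional variance at most $6u/\theta$.*

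*Proof.* The claims about the means follow from (5) and $\mathbb EW_\tau=1$.

*Step 1: two trajectories.* Fix $\tau$ and $\tau'$, possibly equal, and run two pointers that are independent given the batches. For a time interval $I$, put
$$Y_I=\frac{\mathbb 1\{\tau_I=\tau'_I\}}{P(\tau_I)},$$
with $Y_I=0$ if $I$ extends beyond either trajectory. Cut $[\min(|\tau|,|\tau'|)]$ into *blocks* at all starting times of words in either parse.

Consider a block $I$ that starts at time $t$. At least one pointer jumps at $t$. Suppose that it is the pointer of $\tau$, for the word $\sigma$, and put $d_I=d_t(\sigma)$. The other case is symmetric. The word $\tau_I$ is a prefix of $\sigma$, so
$$d_I\ge\theta|I|\qquad\text{and}\qquad\pi_i(\sigma\mid s)\le\pi_i(\tau_I\mid s)\ \text{ for all }i,s.$$

Condition on the past, with both products still non-zero, and on the position of the other pointer during $I$. If the two pointers are not on the same real episode, their factors over $I$ are independent and have mean one. If the other pointer is on episode $i$, the first joins it with probability at most $\pi_i(\tau_I\mid s_{i,t})/d_I$. In that case, the product of their factors over $I$ has mean $Y_I/\pi_i(\tau_I\mid s_{i,t})$.

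The conditional mean for the block is therefore at most the constant $1+Y_I/d_I$. After the last block, at most one martingale continues. Hence
$$\mathbb E[W_\tau W_{\tau'}]\le\prod_{\text{blocks }I}\Big(1+\frac{Y_I}{d_I}\Big).\tag{7}$$

*Step 2: expansion.* For any interval $I$, let $\beta_I(\tau)=1/d_j$ if $I$ is an initial part of the time span of a word $\sigma_j$ in the parse of $\tau$. Otherwise let $\beta_I(\tau)=0$. Every block satisfies $1/d_I\le\beta_I(\tau)+\beta_I(\tau')$. Moreover,
$$\sum_I\beta_I(\tau)=\sum_j\frac{|\sigma_j|}{d_j}=\frac1\theta\sum_jb_j.\tag{8}$$
Expand (7). In each non-constant term, bound $1/d_I$ through $\beta$ for the earliest block, and by $1/(\theta|I|)$ for the others. This gives
$$\mathbb E[W_\tau W_{\tau'}]-1\le\sum_{\mathcal I}\big(\beta_{I_0}(\tau)+\beta_{I_0}(\tau')\big)\prod_{I\in\mathcal I}Y_I\prod_{I\in\mathcal I\setminus\{I_0\}}\frac1{\theta|I|}.\tag{9}$$
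Here $\mathcal I$ ranges over all non-empty families of disjoint intervals in $[H]$, and $I_0$ is the earliest member of $\mathcal I$.

*Step 3: averaging.* By (5), each of the two variances is at most the average of $\omega(\tau)\omega(\tau')$ times the right side of (9), over independent $\tau,\tau'\sim\mathbb P^\pi$. Since $Y_I$ is symmetric in $\tau$ and $\tau'$, we may keep only $\beta_{I_0}(\tau)$ and multiply by two. We then bound $\omega(\tau')$ by one.

For fixed $\tau$, applying (1) to the disjoint intervals in turn gives $\mathbb E_{\tau'}\prod_{I\in\mathcal I}Y_I\le1$. Also, $\sum_I1/|I|\le\Gamma\le\theta$, where the sum is over all intervals in $[H]$. For fixed $I_0$, the sum over the rest of the family is thus at most $\prod_I(1+1/(\theta|I|))\le e$. By (8), each variance is at most
$$\frac{2e}{\theta}\,\mathbb E_\tau\Big[\omega(\tau)\sum_jb_j\Big].$$
Finally, $\omega(\tau)(1+\sum_jb_j)\le\prod_j(1-b_j^2)\le1$, so
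$$\omega(\tau)\sum_jb_j\le1-\omega(\tau).\tag{10}$$
Each variance is therefore at most $2eu/\theta\le6u/\theta$. ∎

**Lemma C.2.** *With expectations over both batches, $\mathbb E[\tilde Z-\hat Z]\le3\,\mathbb Eu+2^{-10}\varepsilon$.*

*Proof.* Fix the pilot and $\tau$, and let $\mathbb P^*$ be the probability measure with density $W_\tau$. On a real episode, $\xi_t$ is the density of the point mass at the $t$-th letter of $\tau$. Under $\mathbb P^*$, the pointer therefore jumps by the same rule, its current episode is forced to produce that letter, and all other episodes evolve normally. By (6),
$$\mathbb E[\tilde P(\tau)-\hat P(\tau)\mid\text{pilot}]=\omega(\tau)P(\tau)\,\mathbb P^*(\text{the dummy is used}).\tag{11}$$

Couple the forced batch with an ordinary second batch by giving corresponding episodes the same policy and random seed. They agree on every episode that the pointer has not visited, and it visits at most $H$ episodes. The forced counts $c_j^*$ thus satisfy $c^*_j\ge c_j-H$. The conditional probability that jump $j$ goes to the dummy is $(1-c_j^*/d_j)_+$.

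Call an interval $I\subseteq[|\tau|]$ with start $h$ *bad* if $c_h(\tau_I)<c^0_h(\tau_I)/2-\theta$. If the span of $\sigma_j$ is not bad, then, since $H\le\theta$,
$$\Big(1-\frac{c_j^*}{d_j}\Big)_+\le\frac{\theta|\sigma_j|+\theta+H}{d_j}\le3b_j.$$
So the probability in (11) is at most $3\sum_jb_j$ plus the conditional expected number of bad intervals.

For a fixed interval, $c^0$ and $c$ are independent sums of $n$ independent variables in $[0,1]$ with a common mean $p$. Hence
$$\mathbb E\,e^{c^0/4-c/2}\le\exp\big(np(e^{1/4}+e^{-1/2}-2)\big)\le1.$$
By Markov's inequality, the interval is bad with probability at most $e^{-\theta/2}$.

Multiply (11) by $\pi(\tau\mid s_1)$, sum over $\tau$, use (10), and average over the pilot. We obtain
$$\mathbb E[\tilde Z-\hat Z]\le3\,\mathbb Eu+H^2e^{-\theta/2}.$$
Since $\Gamma\ge4\ln H$, the last term is at most $e^{-2^{10}/\varepsilon}\le2^{-10}\varepsilon$. ∎

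The dictionary enters the analysis through the next lemma.

**Lemma C.3.** *For every dictionary $\mathcal D$ and every distribution $q$ on $\Pi$,*
$$\sum_\pi q(\pi)\,\mathbb Eu(\pi)\le\eta(\mathcal D)+\frac{2\theta\|\mathcal D\|}{n}.$$

*Proof.* Draw $\pi\sim q$ and $\tau\sim\mathbb P^\pi$, independently of the pilot. Suppose that $\mathcal D$ covers $\tau$. The chosen parse is at least as good as a covering parse, so
$$1-\omega(\tau)\le\sum_{(h,\sigma)\in\mathcal D}\mathbb 1\{\tau\text{ produces }\sigma\text{ from time }h\}\,b_h(\sigma).\tag{12}$$
Fix $(h,\sigma)$. Let $X_0=\pi(\sigma\mid s_h)$, where $s_h$ is the state of $\tau$ at time $h$. Let $X_1,\dots,X_n$ be the terms of $c_h^0(\sigma)$. These $n+1$ variables are i.i.d. and lie in $[0,1]$.

By (1), the indicator in (12) has mean $P(\sigma)\mathbb EX_0$. By (2), $b_h(\sigma)\le2\theta|\sigma|/(1+c^0_h(\sigma))$. With the convention $0/0=0$, exchangeability gives
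$$\mathbb E\frac{X_0}{1+X_1+\dots+X_n}\le\mathbb E\frac{X_0}{X_0+X_1+\dots+X_n}\le\frac1{n+1}.$$
The term of $(h,\sigma)$ in (12) thus has mean at most $2\theta|\sigma|P(\sigma)/n$. Sum over $\mathcal D$, and add $\eta(\mathcal D)$ for the trajectories that are not covered. ∎

**Lemma C.4.** *The test has the following two properties.*

*(i) For all $q$, $n$ and $\pi$, the probability that $\pi$ is accepted with $|\hat V-V^\pi|>\varepsilon$ is at most $1/16$.*

*(ii) If some dictionary satisfies $\eta(\mathcal D)\le\varepsilon/512$ and $n\ge2^{10}\theta\|\mathcal D\|/\varepsilon$, then the expected $q$-mass of the rejected policies is at most $1/4$.*

*Proof.* (i) Condition on the pilot. Suppose first that $u>\varepsilon/2$. By (4), acceptance implies $\tilde Z-(1-u)\ge u/2$. By Lemma C.1 and Chebyshev's inequality, this has probability at most $24/(\theta u)\le48/(\theta\varepsilon)$.

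Suppose now that $u\le\varepsilon/2$. Except with probability $96/(\theta\varepsilon)$, both $\tilde Z$ and $\tilde V$ are within $\varepsilon/4$ of their means. On that event, (4) gives $\hat V\le V^\pi+\varepsilon/4$. If $\pi$ is accepted, it also gives
$$\hat V\ge\tilde V-\tilde Z+\hat Z\ge\Big(V^\pi-u-\frac\varepsilon4\Big)-\Big(1-u+\frac\varepsilon4\Big)+\Big(1-\frac\varepsilon4\Big)=V^\pi-\frac{3\varepsilon}4.$$
In both cases the error probability is at most $96/2^{11}<1/16$.

(ii) Write
$$1-\hat Z=(u+\tilde Z-\hat Z)+(1-u-\tilde Z).$$
Rejection requires one of the two brackets to exceed $\varepsilon/8$. The first is non-negative, and we apply Markov's inequality with Lemma C.2. To the second we apply Chebyshev's inequality with Lemma C.1. The rejection probability is at most
$$\frac8\varepsilon\big(4\,\mathbb Eu+2^{-10}\varepsilon\big)+\frac{384\,\mathbb Eu}{\theta\varepsilon^2}\le\frac{33\,\mathbb Eu}{\varepsilon}+\frac1{128}.$$
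By Lemma C.3, the $q$-average of $\mathbb Eu$ is at most $\varepsilon/256$. The claim follows because $33/256+1/128<1/4$. ∎

## D PROOF OF THEOREM 4.1 AND COROLLARY 4.2

*Proof of Theorem 4.1.* Fix a dictionary that attains the minimum, with size $C$ and error $\eta$. If $\eta>1/2$, the claim follows from $R(K)\le K$. Otherwise $C\ge1-\eta\ge1/2$, by (1) applied to the first word of a covering parse.

Call one execution of steps 2–4 an *attempt*, and index it by $(m,n)$. For the analysis, let the algorithm continue beyond episode $K$. Lemma C.4 applies to each call of the test, conditionally on the past.

*Correctness of an attempt.* Let $X$ count the calls in which a fixed $\pi$ is accepted with error above $\varepsilon_m$. Lemma C.4(i) gives $\mathbb E2^X\le(17/16)^T$, so
$$\mathbb P(X\ge T/4)\le\big(\tfrac{17}{16}\,2^{-1/4}\big)^T\le e^{-T/9}.$$
If $X<T/4$ and $\pi$ has at least $T/2$ stored estimates, a strict majority of them are within $\varepsilon_m$ of $V^\pi$. The same then holds for their median.

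*Termination of a phase.* Let $\theta_m=2^{11}/\varepsilon_m+\Gamma$. Suppose that
$$\varepsilon_m\ge512\eta\qquad\text{and}\qquad n\ge2^{10}\theta_mC/\varepsilon_m.\tag{13}$$
By Lemma C.4(ii), each call multiplies $\sum_\pi w(\pi)$ by at most $5/4$ in conditional expectation. If the attempt does not end the phase, some weight exceeds $2^{T/2}$. By Markov's inequality, this has probability at most
$$|\Pi|\big(\tfrac54\,2^{-1/2}\big)^T\le|\Pi|e^{-T/9}.$$

There are at most $\frac12\log_2^2K$ indices $(m,n)$ with $n\le K$. By a union bound, with probability at least $1-\delta$, every such attempt has two properties. If it ends its phase, all its medians are $\varepsilon_m$-accurate. If it satisfies (13), it ends its phase. We work on this event.

*Regret.* Every phase completed within $K$ episodes has accurate medians. It therefore retains a best policy of $\Pi$, and its survivors are $4\varepsilon_m$-optimal in $\Pi$. Consequently, each of the first $K$ episodes has regret at most $8\varepsilon_m$ if it belongs to phase $m$.

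Put $\varepsilon^*=\max\{512\eta,\sqrt{C\Lambda/K}\}$. The phases with $\varepsilon_m<\varepsilon^*$ contribute at most $8\varepsilon^*K$.

For a phase with $\varepsilon_m\ge\varepsilon^*$, let $n_m$ be the least power of two that satisfies (13). Since $C\ge1/2$,
$$4^m\le n_m\le2^{11}\theta_mC/\varepsilon_m.$$
An attempt uses $2nT$ episodes. If $n_m\le K$, the phase therefore uses at most $4Tn_m$ episodes. If $n_m>K$, the same bound holds trivially for its share of the first $K$ episodes. Its regret is at most $2^{16}TC\theta_m$.

At most $\log_2\Gamma$ phases have $2^m\le\Gamma$, and all other phases have $\Gamma<1/\varepsilon_m$. Hence
$$\sum_{m:\,\varepsilon_m\ge\varepsilon^*}\theta_m\le\frac{2^{12}+2}{\varepsilon^*}+\Gamma\log_2\Gamma.$$
Since $T\le10\Lambda$ and $\Gamma\log_2\Gamma=O(H\ln^2(eH))$, we obtain
$$R(K)=O\big(\varepsilon^*K+C\Lambda/\varepsilon^*+C\Lambda H\ln^2(eH)\big).$$
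Substituting $\varepsilon^*$ proves the theorem. ∎

*Proof of Corollary 4.2.* Let $B_i$ attain $\kappa(G_i)$, and put $\ell_i=\ell(B_i)$. For each time $h$ and each $x\in B_i$, include every word that starts at $x$, follows $G_i$, and stops at the first of four events: arrival in $B_i$, an exit, failure, or the time limit. This dictionary has error zero.

The words for $(h,x)$ have length at most $\ell_i$. For a fixed action sequence in $\mathcal A^{\ell_i}$, the words whose actions form a prefix of it describe disjoint events. Their values $P(\sigma)$ thus sum to at most one. Every word agrees with some action sequence, so $(h,x)$ contributes at most $\ell_iA^{\ell_i}$ to the size. The dictionary has size at most $H\kappa$, and Theorem 4.1 applies. ∎

## E PROOF OF THEOREMS 4.3 AND 4.4 AND COROLLARY 4.5

*Proof of Theorem 4.3.* Let $\mathcal A=\{\pm1\}$, let $\phi$ be the identity, and let $\chi_1,\dots,\chi_J$ be the rows of a $J\times J$ Hadamard matrix.

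The agent first descends a deterministic binary tree to one of $n$ leaves. At leaf $x$, either action leads to a state $(x,o)$ with $o$ uniform in $[J]$. There, an action reaches the goal if it equals a fresh random sign $z$, and fails otherwise. In the instance $M_{x,y}$, the sign has mean $\varepsilon\chi_y(o)$ below leaf $x$ and mean zero elsewhere. In the reference instance $M_0$, it always has mean zero.

The policy $\pi_{x,y}$ goes to $x$, plays $+1$, and then plays $\chi_y(o)$. These are the $nJ$ policies of $\Pi$. The dictionary contains the $2n-2$ tree edges as single letters. It also contains the two-letter words that start at a leaf with action $+1$, which contribute $4$ per leaf. Its size is at most $6n$ and its error is zero.

Put $r=\lceil4K/n\rceil$ and $\varepsilon^2=\ln(J/4)/r$. The assumptions give $\varepsilon\le1$ and $r\le5K/n\le K/2$. Let $T_x$ count the visits to leaf $x$. Choose $x$ with $\mathbb E_0T_x\le K/n$, so that $\mathbb P_0(T_x>r)\le1/4$.

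A visit to $x$ reveals one pair $(o,z)$, whatever the actions. Draw these pairs in advance. The likelihood ratio of one pair is $L_y=1+\varepsilon z\chi_y(o)$, and orthogonality gives $\mathbb E_0L_yL_{y'}=1+\varepsilon^2\mathbb 1\{y=y'\}$. For uniform $y$, the law of the first $r$ pairs therefore has $\chi^2$-divergence
$$\frac{(1+\varepsilon^2)^r-1}{J}\le\frac14$$
from its law under $M_0$. The total variation distance is at most $1/4$.

The event $\{T_x>r\}$ depends only on these $r$ pairs and on independent randomness whose law is the same under $M_0$ and $M_{x,y}$. So some $y$ satisfies $\mathbb P_{x,y}(T_x\le r)\ge1/2$. Each visit to another leaf loses $\varepsilon/2$, and no policy is better than $\pi_{x,y}$. Using $\ln(J/4)\ge\frac12\ln J$, we get
$$\mathbb E_{x,y}R(K)\ge\frac{K\varepsilon}8\ge\frac18\sqrt{\frac{nK\ln J}{10}}\ge\frac{\sqrt{nK\ln J}}{26}.\qquad∎$$

*Proof of Theorem 4.4.* Put $Q=2(\ell+1)K^2$. An *$\ell$-path* is a path with $\ell$ vertices. For each layer, take a maximal family of vertex-disjoint $\ell$-paths that start in that layer.

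*Case 1: every family has fewer than $Q$ paths.* Let $B$ consist of the entry and all vertices of these paths. Then $|B|\le H_l\ell Q$. By maximality, every $\ell$-path meets $B$, so $\ell(B)\le\ell$. The choice of $\ell$ gives $A^{\ell-1}<4\ell K$. Hence
$$\kappa(G)\le\ell\cdot H_l\ell Q\cdot4A\ell K\le16AH_l\,\ell^4K^3,$$
which is (a).

*Case 2: there are $Q$ disjoint $\ell$-paths that start in the same layer $h$.* Then $\ell\le H_l$. Denote the paths by $(v_{i,1},\dots,v_{i,\ell})$ for $i\in[Q]$.

Choose one parent for each vertex in layers $2,\dots,h$. This gives a tree from the entry to the vertices $v_{i,1}$. On this tree, let every action move to a child with probability proportional to the number of starting vertices below that child. The agent then enters a uniformly random path, whatever it does. Beyond the paths, it moves deterministically to an exit.

Draw a secret sequence $a^*$ uniformly from $\mathcal A^\ell$. Independently, give each path an independent uniform label $\lambda_i\in\{0,\dots,\ell\}$. At $v_{i,t}$, action $a$ fails if at least one of the following holds:

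- $a=a^*_t$ and $\lambda_i=t$;
- $a\ne a_t^*$ and $\lambda_i<t$;
- $t=\ell$ and $\lambda_i\ne0$.

Otherwise the agent moves on. For each choice of secret and labels, these are compatible dynamics. Let $\Pi$ consist of the $A^\ell$ policies that play a fixed action sequence in layers $h,\dots,h+\ell-1$, and a default action elsewhere. The policy that plays $a^*$ has expected value $1/(\ell+1)$.

*The labels hide the secret.* Fix a sequence $a\in\mathcal A^\ell$. Let $f_t$ be the last step up to $t$ at which it differs from $a^*$, with $f_t=0$ if there is none. We claim that, for $0\le t<\ell$, the labels that survive the first $t$ steps are
$$\{f_t\}\cup\{t+1,\dots,\ell\}.$$
This is true for $t=0$. A correct action at step $t$ removes exactly the label $t$, and $f_t=f_{t-1}$. A wrong action removes exactly the label $f_{t-1}$, and $f_t=t$. The claim follows by induction.

Thus exactly one label fails at each step $t<\ell$, and two labels reach step $\ell$. Unless $a=a^*$, both fail there. For $a\ne a^*$ and a uniform label, the failure time therefore has a law that depends on neither $a$ nor $a^*$.

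*Coupling.* Condition on the learner's random seed. Once it has entered a path in episode $k$, the actions that it will play while it survives form a sequence $a^{(k)}$ determined by the past.

Consider a reference process in which each episode enters a uniform path and fails at an independent time with the law just found. Its transcript is independent of $a^*$. The label of an unvisited path is uniform and independent of the past and of $a^*$. We can therefore couple the real and reference processes until a path is entered for the second time or some $a^{(k)}$ equals $a^*$. Computed in the reference process, the probability that either happens within $K$ episodes is at most
$$\frac{K^2}{2Q}+\frac K{A^\ell}\le\frac1{2(\ell+1)}.$$
If neither happens, no episode reaches the goal. The learner's expected total reward is thus at most $K/(2\ell+2)$, while the policy that plays $a^*$ earns $K/(\ell+1)$ in expectation. Some choice of secret and labels gives (b). ∎

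*Proof of Corollary 4.5.* Suppose that $\kappa(G)$ is polynomially bounded on the family. Corollary 4.2 with $\delta=1/(2K)$ gives the stated bound for SPLICE. Absorbing the logarithms of $K$ shows that the family is tractable with $\gamma=1/3$.

Conversely, suppose that the family is tractable with constants $p$ and $\gamma$, and let $G$ be a member. If alternative (b) of Theorem 4.4 holds for some $K$, its policy class satisfies $\ln(e|\Pi|)\le1+H_l\ln A\le AH_l$. Tractability for the one-room maze, with $H=H_l$, then gives
$$\frac K{2H_l+2}\le(AH_l)^{2p}K^{1-\gamma}.$$
This means that $K\le K_0:=\big((2H_l+2)(AH_l)^{2p}\big)^{1/\gamma}$. Alternative (a) must therefore hold for $K=\lfloor K_0\rfloor+1$, and it bounds $\kappa(G)$ by a polynomial in $A$ and $H_l$. ∎
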